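# Approximation schemes for binary problems with data-driven Wasserstein chance constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Watel, Faye and Hervet proved that a 0-1 minimization problem keeps its complexity when its costs are made robust over a Wasserstein ball. They left open the case of uncertain constraints. We study this case for a joint chance constraint with arbitrarily many, arbitrarily correlated samples. The support is unrestricted, the transport cost is the $p$-norm, and the data are scaled so that the radius $\varepsilon$ and the norms of the samples are at most 1. An *$\alpha$-scheme* computes, in polynomial time for each fixed $\eta>0$, a solution that is feasible for the radius $\varepsilon$ and costs at most $\alpha$ times the optimum for the radius $\varepsilon+\eta$.

For $1<p<\infty$, we characterize the problems that have an $\alpha$-scheme: they are those that remain $\alpha$-approximable under a fixed number of approximate cardinality quotas. For $1<p\le\infty$, we give deterministic schemes with $\alpha=1$ for matroid bases and independent sets, for the assignment problem, and for shortest paths (in acyclic digraphs, or with nonnegative costs and samples). When $p=\infty$, the number of uncertain rows must be fixed. Unless P = NP, these problems have no scheme for $p=1$, and no scheme that is polynomial in $1/\eta$. Finally, a black box for the original problem does not suffice to obtain a scheme.

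**Keywords:** distributionally robust optimization, Wasserstein distance, chance constraints, computational complexity, approximation schemes

## 1 Introduction

Data-driven Wasserstein distributionally robust optimization (WDRO) protects a decision against all the distributions that can be obtained from a set of samples at a transport cost of at most $\varepsilon$ [9]. For a combinatorial problem, it is natural to ask whether this protection makes the problem harder. Kim, Watel, Faye and Hervet [15] showed that it does not when only the linear objective is uncertain and the support is unrestricted. The robust objective is then the sample average plus a concave function of the cardinality of the solution. As in the theorem of Bertsimas and Sim [3], $n+1$ calls to an algorithm for the original problem are enough to minimize it.

The conclusion of [15] proposes to consider uncertain constraints through distributionally robust chance constraints. The sample average and the cardinality no longer determine the quality of a solution in that model.

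**Example 1.** A courier wants the cheapest route that takes less than 10 time units with probability at least $\frac12$. There are three routes of four roads each, and their durations were recorded on four days.

| route | toll | day 1 | day 2 | day 3 | day 4 | tolerated radius |
|---|---|---|---|---|---|---|
| $P_1$ | 1 | 3 | 3 | 11 | 11 | 0 |
| $P_2$ | 2 | 5 | 6 | 6 | 11 | 1/4 |
| $P_3$ | 3 | 7 | 7 | 7 | 7 | 3/8 |

The last column is the transport cost, for the $\infty$-norm, of making the route late half of the time. For $P_2$, it suffices to add one unit to each road on day 2, which has probability $\frac14$. The three routes have the same average duration and the same number of roads, but they tolerate different radii.

Wasserstein chance constraints have exact mixed-integer reformulations [7, 22], and approximations of them are known [13]. Bicriteria guarantees exist for covering problems whose solutions can be scaled up [23], which is impossible with binary variables. For general combinatorial problems, approximation schemes are known when the coefficients are independent [17, 18] or when the number of linear criteria is fixed [20]. Neither assumption holds for an empirical distribution. The closest result for empirical distributions concerns the worst-case conditional value at risk (CVaR) at level $\rho$ with $N$ samples. Jackiewicz, Kasperski and Zieliński [12] prove that minimizing it is strongly NP-hard for paths and spanning trees, and they give the approximation ratio $\min\{N,1/\rho\}$.

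In this paper, we allow an arbitrarily small change of the radius. We scale the data so that $\varepsilon$ and the $p$-norms of the samples are at most 1. We require a solution that satisfies the chance constraint exactly for the radius $\varepsilon$, and we compare its cost with the optimum for the radius $\varepsilon+\eta$, where $\eta>0$ is fixed. We obtain three results.

- **A characterization (Theorem 3.1).** For $1<p<\infty$, a ratio $\alpha$ can be achieved in polynomial time for every $\eta$ if and only if it can be achieved for the deterministic problem with any fixed number of approximate cardinality quotas. The numbers of samples and of uncertain rows are arbitrary.
- **Optimal cost for classical problems (Theorem 4.2).** For $1<p\le\infty$, the ratio $\alpha=1$ is achieved for matroids, for assignments, and for paths (in acyclic digraphs, or with nonnegative costs and samples). The matroid case includes spanning trees and knapsacks with uncertain weights. Costs are written in binary. For $p=\infty$, the number of uncertain rows is fixed.
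- **Limits (Theorems 5.1 and 5.2).** Unless P = NP, Theorem 4.2 fails for $p=1$, and its running time cannot be polynomial in $1/\eta$. An algorithm that only has a black box for the original problem needs exponentially many calls.

To our knowledge, these are the first approximation schemes for chance constrained paths, spanning trees and assignments with an arbitrary empirical distribution. They are complexity results. The degree of the polynomial grows quickly with $1/\eta$, and $\eta$ is measured against the magnitude of the data.

Theorem 4.2 rests on a statement that does not involve probabilities (Theorem 4.1). Attach to each element a vector of Euclidean norm at most 1, in any dimension. We compute a polynomial list of solutions such that every solution with $k$ elements is represented by a listed one, whose cost is no larger and whose vector sum differs by at most $\delta k$.

The difficult case is the assignment problem. Rounding methods that preserve many linear functions [1, 6] leave some vertices unmatched, and in a general bipartite graph these vertices cannot be matched by a small correction. We show that either a short alternating cycle makes progress, or the graph has a balanced cut that the unknown solution crosses a bounded number of times. The second case can occur only a bounded number of times.

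Several ingredients come from earlier work. We use Maurey's sampling argument [21] algorithmically, as in [2]. Lemma 3.3 is a weak regularity lemma in the style of [10]. The idea of improving a matching by short cycles and guessing edges when none exists appears in [8], where it gives a 3-approximation for exact matching. Our cuts are obtained by ball growing [16].

Section 2 defines the problems. Section 3 reformulates the chance constraint and proves the characterization. Section 4 presents the main algorithm, and Section 5 contains the hardness results.

## 2 Definition of the framework

Throughout the paper, $p\ge1$ is a fixed rational number or $\infty$, and $\frac1p+\frac1q=1$. We identify a binary vector $x$ with its support and write $|x|=\sum_j x_j$. Thus $\|x\|_q=|x|^{1/q}$ for $x\ne0$. A norm without index is Euclidean, and $t^+=\max\{t,0\}$.

### 2.1 Data-driven Wasserstein chance constraints

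The uncertain parameter is a matrix $\xi\in\mathbb R^{m\times n}$ with rows $\xi_1,\dots,\xi_m$, and $\|\xi\|_p$ is its entrywise norm. We are given rational samples $\xi^1,\dots,\xi^N$ with empirical distribution $\widehat P_N$. As in [15], the distance between two distributions is the infimum of $\mathbb E\|\xi-\xi'\|_p$ over their couplings. We write $\mathcal B_{p,\varepsilon}(\widehat P_N)$ for the set of distributions on $\mathbb R^{m\times n}$ at distance at most $\varepsilon$ from $\widehat P_N$.

**Definition 1.** Let $b\in\mathbb Q^m$, let $\rho\in(0,1)$ be a risk level and let $\varepsilon>0$. A vector $x$ is *$\varepsilon$-safe* if
$$Q\big[\xi_hx<b_h\text{ for all }h\big]\ge1-\rho\qquad\text{for every }Q\in\mathcal B_{p,\varepsilon}(\widehat P_N).$$

### 2.2 Transforming a problem into a chance constrained problem

An instance of a binary problem Pb consists of a set $X\subseteq\{0,1\}^n$, usually given implicitly, and a cost vector $c\in\mathbb Z^n$. The goal is to minimize $cx$ over $X$. We assume $0\notin X$. The zero vector is safe exactly when $b>0$, so it can be examined separately.

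An instance of the problem $p$-CC-Pb also contains the samples and rational $b,\rho,\varepsilon$. Its optimal value is
$$\mathrm{OPT}(\varepsilon)=\min\{cx: x\in X,\ x\text{ is }\varepsilon\text{-safe}\},$$
with $\min\emptyset=+\infty$. Dividing the samples, $b$ and $\varepsilon$ by the same positive number does not change the problem. **We always assume that $\varepsilon\le1$ and that $\|\xi^i\|_p\le1$ for every $i$.**

Below, $\alpha\ge1$, and a ratio $\alpha>1$ is considered only for nonnegative costs.

**Definition 2.** An *$\alpha$-scheme for $p$-CC-Pb* provides, for each fixed rational $\eta\in(0,1)$, a polynomial algorithm that returns either an $\varepsilon$-safe $x\in X$ or nothing. Whenever $\mathrm{OPT}(\varepsilon+\eta)<+\infty$, it must return a solution with
$$cx\le\alpha\cdot\mathrm{OPT}(\varepsilon+\eta).$$

### 2.3 Quota constraints

We compare $p$-CC-Pb with a deterministic problem. Let $r$ be a positive integer. An *$r$-quota instance* consists of an instance of Pb, an integer $1\le k\le n$, disjoint sets $C_1,\dots,C_r\subseteq\{1,\dots,n\}$ of size at most $rk$ each (possibly empty), and integers $k_1,\dots,k_r$. A solution $y\in X$ *meets the quotas* if $|y|\le k$ and $|y\cap C_t|=k_t$ for every $t$.

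**Definition 3.** Pb is *$\alpha$-approximable under quotas* if, for each fixed $r$, there is a polynomial algorithm that returns either some $x\in X$ or nothing, with the following guarantee. If some solution meets the quotas, it returns an $x$ such that
$$|x|\le k+\frac kr,\qquad \big||x\cap C_t|-k_t\big|\le\frac kr\quad(1\le t\le r),$$
and $cx\le\alpha\, cy$ for every $y\in X$ that meets the quotas.

## 3 Reformulation

We first express safety by a deterministic inequality. We then show that this inequality is controlled by a sum of Euclidean vectors and, for $1<p<\infty$, by a bounded number of cardinalities. Define
$$s_i(x)=\Big(\min_h\,(b_h-\xi^i_hx)\Big)^+,\qquad S(x)=\min\Big\{\frac1N\sum_it_is_i(x):\ t\in[0,1]^N,\ \sum_it_i=\rho N\Big\},$$
$$D(x,y)=\frac1N\sum_i\max_h\big(\xi^i_h(x-y)\big)^+ .$$

**Lemma 3.1.** *A nonzero binary vector $x$ is $\varepsilon$-safe if and only if $S(x)\ge\varepsilon|x|^{1/q}$, and this can be tested in polynomial time. Moreover, $S(x)\ge S(y)-D(x,y)$ for all $x,y$.*

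*Proof.* We use Theorem 2 of [7]. It states that, for $\varepsilon>0$ and $\rho\in(0,1)$, a closed set has probability at most $\rho$ under every distribution of the ball if and only if the sum of the $\rho N$ smallest distances from the samples to that set is at least $\varepsilon N$. When $\rho N$ is not an integer, the last distance is counted fractionally.

Here the closed set is the union of the half-spaces $\xi_hx\ge b_h$. Its distance to $\xi^i$ is $s_i(x)/\|x\|_q$, which gives the equivalence. The rational number $S(x)$ is computed by sorting, and the comparison is done by raising both sides to a fixed integer power.

The last claim follows from $s_i(x)\ge s_i(y)-\max_h(\xi^i_h(x-y))^+$ and $0\le t_i\le1$. □

**Lemma 3.2.** *Fix $1<p\le\infty$ and a rational $\delta\in(0,1)$. If $p=\infty$, also fix $m$. There is a constant $K\ge1$ such that, given $k\ge1$, one can compute in polynomial time a rational matrix $A$ with columns $a_1,\dots,a_n$ and the following properties.*

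1. *$\|a_j\|\le1$ for every $j$.*
2. *If $p<\infty$, then $\sum_j\|a_j\|^2\le k$.*
3. *For all binary $x,y$ with $|x|,|y|\le2k$, and for $\bar x=x$,*
$$D(x,y)\le\Big(8\delta+\frac Kk\,\|A(\bar x-y)\|\Big)k^{1/q}.$$
*If the samples are nonnegative, this also holds for every vector $\bar x\ge x$.*

*Proof.* Suppose first that $p<\infty$, and let $H$ be a positive integer with $H^{1-p}\le\delta$. We turn each sample $\xi^i$ into a matrix $\zeta^i$ by three operations. For each one, we bound the resulting change of a row product $\xi^i_hx$ when $x$ is binary and $|x|\le2k$.

- Set to zero the entries of absolute value larger than $Hk^{-1/p}$. Since $\|\xi^i\|_p\le1$, their absolute values sum to at most $(Hk^{-1/p})^{1-p}\le\delta k^{1/q}$.
- Set to zero the entries of absolute value smaller than $\delta k^{-1/p}$. The change is at most $2k\cdot\delta k^{-1/p}=2\delta k^{1/q}$.
- Set to zero the rows that now have fewer than $\delta k/H$ nonzero entries. The change is at most $\delta k^{1/q}$.

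Hence
$$\|(\xi^i-\zeta^i)x\|_\infty\le4\delta k^{1/q}.\tag{1}$$
The matrix $\zeta^i$ has at most $k/\delta^p$ nonzero entries, so it has at most $m'=H/\delta^{p+1}$ nonzero rows. If $p=\infty$, we take $\zeta^i=\xi^i$, $H=1$ and $m'=m$, and (1) is trivial.

Let $\sigma_0=H\sqrt{Nm'}\,k^{-1/p}$ and choose a rational $\sigma\in[\sigma_0,2\sigma_0]$. Let $A$ be the matrix with $Nm$ rows obtained by stacking the matrices $\zeta^i/\sigma$. A column of $A$ has at most $Nm'$ nonzero entries, and the square of each is at most $1/(Nm')$. This proves the first property. If $p<\infty$, then $A$ has at most $Nk/\delta^p$ nonzero entries, so $\sum_j\|a_j\|^2\le k/(\delta^pm')\le k$.

For the third property, we have $\zeta^ix\le\zeta^i\bar x$ in both cases. By (1) and the Cauchy–Schwarz inequality,
$$D(x,y)\le8\delta k^{1/q}+\frac1N\sum_i\|\zeta^i(\bar x-y)\|\le8\delta k^{1/q}+\frac{\sigma}{\sqrt N}\|A(\bar x-y)\|.$$
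Since $k^{-1/p}=k^{1/q}/k$, we can take $K=\lceil2H\sqrt{m'}\rceil$. □

**Lemma 3.3.** *Fix a rational $\beta\in(0,1)$. There is a constant $r_0$ such that, for any rational matrix $A$ with $\|a_j\|\le1$ and $\sum_j\|a_j\|^2\le k$, one can compute in polynomial time disjoint sets $C_1,\dots,C_{r_0}$ of size at most $k/\beta^2$ satisfying*
$$\|Ad\|\le5\beta k+\sum_{t=1}^{r_0}\Big|\sum_{j\in C_t}d_j\Big|$$
*for every $d\in\{-1,0,1\}^n$ with $\|d\|_1\le3k$.*

*Proof.* We grow a subspace $V$, starting from $\{0\}$. Write $a_j=v_j+u_j$ with $v_j\in V$ and $u_j\perp V$. Suppose that
$$\sum_{j,l}\langle u_j,u_l\rangle^2>\beta^4k^2.\tag{2}$$
Since $\sum_j\|u_j\|^2\le k$, some $u_j\ne0$ satisfies $\sum_l\langle u_j,u_l\rangle^2>\beta^4k\|u_j\|^2$. Adding $u_j$ to $V$ then decreases $\sum_l\|u_l\|^2$ by more than $\beta^4k$. After at most $\beta^{-4}$ such rational operations, (2) fails. By the Cauchy–Schwarz inequality, we then have
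$$\Big\|\sum_jd_ju_j\Big\|^2\le\|d\|^2\Big(\sum_{j,l}\langle u_j,u_l\rangle^2\Big)^{1/2}\le3\beta^2k^2 .$$

Let $J=\{j:\|v_j\|>\beta\}$, so that $|J|\le k/\beta^2$. Among the vectors $v_j$ with $j\in J$, choose greedily a maximal set of centers at pairwise distance more than $\beta$. They lie in the unit ball of $V$. A comparison of volumes shows that there are at most $r_0=\lceil(3/\beta)^{\beta^{-4}}\rceil$ of them. Assign each $j\in J$ to a center at distance at most $\beta$ from $v_j$, and let the $C_t$ be the resulting classes, completed by empty sets.

Replace $v_j$ by its center if $j\in J$, and by $0$ otherwise. This moves $\sum_jd_jv_j$ by at most $3\beta k$. The lemma follows because the centers have norm at most 1 and $\sqrt3+3\le5$. □

We can now characterize the problems whose approximability survives the transformation.

**Theorem 3.1.** *Let $1<p<\infty$. The problem $p$-CC-Pb, with $N$ and $m$ part of the input, has an $\alpha$-scheme if and only if Pb is $\alpha$-approximable under quotas.*

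*Proof.* Suppose that Pb is $\alpha$-approximable under quotas, and fix $\eta$. Take $\delta=\eta/32$ in Lemma 3.2 and $\beta=\eta/(40K)$ in Lemma 3.3. Fix an integer $r\ge\max\{8Kr_0/\eta,\ \beta^{-2}\}$. In particular, $r\ge r_0$ and $r\ge2/\eta$.

For each $k\le n$, compute $A$ and the sets $C_1,\dots,C_{r_0}$, and add $r-r_0$ empty sets with quota zero. Run the quota algorithm for every choice of $k_1,\dots,k_{r_0}\in\{0,\dots,k\}$. Return the cheapest output that is $\varepsilon$-safe. This takes at most $(n+1)^{r_0+1}$ calls.

Let $x^*$ attain $\mathrm{OPT}(\varepsilon+\eta)$, and consider the call with $k=|x^*|$ and $k_t=|x^*\cap C_t|$. Its output $x$ satisfies $cx\le\alpha\,cx^*$ and $|x|\le2k$. By Lemmas 3.2 and 3.3,
$$D(x,x^*)\le\Big(8\delta+5K\beta+\frac{Kr_0}r\Big)k^{1/q}\le\frac\eta2\,k^{1/q}.$$
Since $\varepsilon\le1$, Lemma 3.1 gives
$$S(x)\ge\Big(\varepsilon+\frac\eta2\Big)k^{1/q}\ge\varepsilon\Big(1+\frac1r\Big)k^{1/q}\ge\varepsilon|x|^{1/q}.$$
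Thus $x$ is $\varepsilon$-safe, and the algorithm is an $\alpha$-scheme.

Conversely, consider an $r$-quota instance. Choose a rational $u$ with $\frac1{4r^2}\le uk^{1/p}\le\frac1{2r^2}$. We take $\rho=\frac12$ and a single sample with $2r$ rows. For each $t$, it has the rows $\pm u\mathbf 1_{C_t}$, with right-hand sides $u(\pm k_t+k/r)$. The sample has at most $2r^2k$ nonzero entries, so its norm is at most 1. We have
$$S(x)=\frac u2\Big(\frac kr-\max_t\big||x\cap C_t|-k_t\big|\Big)^+.$$
Let $\varepsilon_0=uk^{1/p}/(2r)$, which lies in $[\frac1{8r^3},1]$. Every solution that meets the quotas is $\varepsilon_0$-safe.

Let $\nu=(1+1/r)^{-1/q}<1$, and fix a positive rational $\eta\le(1-\nu)/(16r^3)$ depending only on $r$ and $p$. The interval $[\nu\varepsilon_0,\ \varepsilon_0-\eta]$ has length at least $\eta$, so we can compute a rational $\varepsilon$ in it. If $y$ meets the quotas, the scheme returns an $\varepsilon$-safe $x$ with $cx\le\alpha\,cy$. Since $S(x)>0$, each quota is missed by less than $k/r$. Finally,
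$$\nu\varepsilon_0|x|^{1/q}\le S(x)\le\varepsilon_0k^{1/q},$$
which gives $|x|\le(1+1/r)k$. □

**Remark 1.** The condition of Theorem 3.1 does not involve $p$, so the answer is the same for all $1<p<\infty$. In [15], the robust objective depends on one cardinality besides the average cost. Here, a bounded number of cardinalities determine the chance constraint up to $\eta$. The second half of the proof is also valid for $p=\infty$.

**Remark 2.** Suppose that the costs are polynomially bounded and that a solution of prescribed weight can be found in pseudo-polynomial time. The quotas can then be met exactly: encode the cost, the cardinality and the $r$ counts as the digits of one weight, and try every cost and cardinality. With the algorithm of [19], Theorem 3.1 therefore gives a randomized 1-scheme for perfect matchings in general graphs, for polynomially bounded costs and $1<p<\infty$.

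## 4 Main algorithm

We now treat costs written in binary, and we include the case $p=\infty$, in which Lemma 3.3 does not apply. We call $X\subseteq\{0,1\}^n$ a *basic family of rank $k$* if it is nonempty and is one of the following:

- the set of bases of a matroid of rank $k$, given by an independence oracle;
- the set of source–sink paths of a layered digraph with $k$ layers of arcs;
- the set of perfect matchings of a bipartite graph with $k$ vertices on each side.

Our algorithm is a local search that changes few elements at a time. When no such change makes enough progress, it branches into subfamilies, which we call *cells*. The first lemma shows that the depth of the branching is bounded.

**Lemma 4.1.** *Fix a rational $\theta\in(0,1)$, and let $X$ be a basic family of rank $k\ge18/\theta$. One can define cells $Y\subseteq X$, including $X$ itself, over which linear functions can be minimized in polynomial time, and with the following property. Given a cell $Y$, a solution $x\in Y$ and $w\in\mathbb Q^n$ with*
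$$G=wx-\min_{y\in Y}wy>0,$$
*a polynomial procedure returns one of two outputs:*

- *a **step**, that is, some $x'\in Y$ with $0<\|x'-x\|_1\le\theta k$ and $wx-wx'\ge\dfrac{G}{4k}\|x'-x\|_1$;*
- *a **split**, that is, $n^{O(1/\theta)}$ cells contained in $Y$ whose union contains every $y\in Y$ with $wy\le wx$.*

*Starting from $X$, a chain of successive splits has length at most $648/\theta^2$.*

*Proof.* Let $x^\circ$ minimize $w$ over $Y$. Put $\ell=\lfloor\theta k/18\rfloor$, so that $\ell\ge\theta k/36$.

*Matroids.* The only cell is $X$. By Brualdi's exchange theorem [4], there is a bijection $\pi:x\setminus x^\circ\to x^\circ\setminus x$ such that each $x-e+\pi(e)$ is a base. The gains of these at most $k$ exchanges sum to $G$. The best single exchange therefore gains at least $G/k$, and it is a step.

*Paths.* The cell $X$ is split by fixing, in all possible ways, the vertices visited in the layers $\ell,2\ell,\dots$. There are at most $36/\theta$ such layers. The resulting nonempty cells are never split. In such a cell, the fixed vertices cut $x$ and $x^\circ$ into segments of at most $\ell$ arcs. Replacing one segment of $x$ by the corresponding segment of $x^\circ$ gives a path of the cell. The gains of these replacements sum to $G$, and their distances to $x$ sum to at most $2k$. One of them is thus a step.

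*Assignments.* A cell is the nonempty set of perfect matchings of a spanning subgraph $\Gamma$. Build a digraph whose nodes are the $k$ edges of $x$. Let $e$ be an edge of $\Gamma$ outside $x$, whose left end is covered by $f\in x$ and whose right end is covered by $f'\in x$. It becomes an arc $f\to f'$ of length $\lambda(e)=w_e-w_f$.

The matchings $y\in Y$ correspond to the collections of node-disjoint directed cycles. The collection of $y$ has $\|y-x\|_1/2\le k$ arcs and total length $wy-wx$.

Compute a cycle $C$ of minimum mean length $-\kappa$ [14]. The cycles of $x^\circ$ show that $\kappa\ge G/k$. The lengths $\lambda+\kappa$ have no negative cycle, so we can compute node potentials $\pi$ such that
$$\mu(e)=1+\frac{\lambda(e)+\kappa+\pi(f)-\pi(f')}\kappa\ \ge1$$
for every arc $e=(f,f')$. Every cycle $F$ satisfies
$$\mu(F)=2|F|+\lambda(F)/\kappa.\tag{3}$$
In particular, $\mu=1$ on the arcs of $C$. By (3), a cycle $F$ with
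$$|F|\le9\ell\quad\text{and}\quad\mu(F)\le\tfrac32|F|\tag{4}$$
gives a step. Indeed, it changes $2|F|\le\theta k$ edges and gains at least $\kappa|F|/2\ge\frac G{4k}\cdot2|F|$.

If $|C|\le9\ell$, then $C$ satisfies (4). Otherwise, choose nodes $u,v$ of $C$ such that the path from $u$ to $v$ along $C$ has $6\ell$ arcs. Let $d(f)$ be the $\mu$-distance from $v$ to $f$.

If $d(u)\le3\ell$, close this path by a shortest path from $v$ to $u$. We obtain a closed walk that has between $6\ell$ and $9\ell$ arcs and has $\mu$-length at most $9\ell$. One of the cycles into which it decomposes satisfies (4).

It remains to build a split when $d(u)>3\ell$. For $t\in[\ell,2\ell]$, let $U_t=\{f:d(f)\le t\}$. There are at most $k$ distinct such sets. Each contains $v$ and the next $\ell-1$ nodes of $C$. None contains $u$ or any of the $\ell-1$ nodes that precede it, since these nodes are at distance more than $2\ell$ from $v$. Call an edge of $\Gamma$ *crossing* if exactly one of its ends is covered by an edge of $U_t$. The crossing edges are the arcs that enter or leave $U_t$.

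For each set $U_t$ and each matching $Z$ of at most $144/\theta$ crossing edges, form a subgraph of $\Gamma$ as follows. Keep $Z$, and delete every other edge that is crossing or shares a vertex with $Z$. The split consists of those subgraphs that have a perfect matching.

Let $y\in Y$ satisfy $wy\le wx$. By (3), its arcs have total $\mu$-length at most $2k$. An arc $e=(f,f')$ leaves $U_t$ only if $d(f)\le t<d(f)+\mu(e)$. Averaging over $t\in[\ell,2\ell]$, we find a set $U_t$ that is left by at most $2k/\ell\le72/\theta$ arcs of $y$. The arcs of $y$ form cycles, so equally many enter $U_t$. Hence $y$ has at most $144/\theta$ crossing edges, and it belongs to one of the new cells.

Finally, in each new subgraph, every edge of $Z$ is a connected component, and every other component lies on one side of the cut. The left ends of the nodes of $C$ were all connected in $\Gamma$, and at least $\ell$ of them lie on each side. Each split therefore disconnects at least $\ell^2$ pairs of left vertices. A chain of splits has length at most $k^2/(2\ell^2)\le648/\theta^2$. □

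Let $A$ be a rational matrix whose columns have norm at most 1, and let $z$ be a rational vector with $\|z\|\le k$. Given an integer budget $B$, we look for a solution of cost at most $B$ such that $Ax$ is close to $z$. Fix a rational $\gamma\in(0,1]$, and set
$$\theta=\frac{\gamma^2}{208},\qquad\varphi(x)=\frac{\|Ax-z\|^2}{k^2},\qquad\Psi(x)=\varphi(x)-\gamma\ln(B+1-cx).$$
The logarithmic barrier keeps the cost within the budget, however large the entries of $c$ are. Algorithm 1 uses only the gradient of $\Psi$, which is rational.

**Algorithm 1** Search for a solution of cost at most $B$ whose vector sum is close to $z$

**Require:** A basic family $X$ of rank $k\ge18/\theta$, and $c,A,z,B,\gamma$ as above
**Ensure:** Some $x\in X$ with $cx\le B$ and $\varphi(x)\le3\gamma$, or *failure*

```
put X in a queue of cells
while the queue is not empty do
    remove a cell Y from the queue
    x ← a solution of minimum cost in Y
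    if cx > B then go to the next cell
    loop
        if φ(x) ≤ 3γ then return x
        w ← ∇φ(x) + γ c / (B + 1 − cx)
        G ← wx − min { wy : y ∈ Y }
        if G < γ then go to the next cell
        apply Lemma 4.1 to Y, x, w
        if it returns a step x' then
            x ← x'
        else
            add the cells of the split to the queue
            go to the next cell
return failure
```

**Lemma 4.2.** *In the inner loop of Algorithm 1, the inequality $cx\le B$ always holds. The algorithm makes at most $32k/\gamma$ steps in each cell, and it examines $n^{O(\gamma^{-6})}$ cells.*

*Proof.* Every $x\in X$ satisfies $\|Ax-z\|\le2k$. Hence $0\le\varphi(x)\le4$, and the entries of $g=\nabla\varphi(x)=2A^{\top}(Ax-z)/k^2$ have absolute value at most $4/k$.

Consider a step from $x$ to $x'$, where $cx\le B$. Put $d=x'-x$ and $e=\|d\|_1/k$, so that $1/k\le e\le\theta$ and $|gd|\le4e$. Since $G\ge\gamma$, we have $wd\le-\gamma e/4$. Equivalently,
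$$\frac{cd}{B+1-cx}\le\tau,\qquad\text{where }\tau=-\frac e4-\frac{gd}\gamma .$$
We have $|\tau|\le5e/\gamma\le\frac12$, and therefore
$$B+1-cx'\ge(1-\tau)(B+1-cx)>0.$$
As costs are integers, $cx'\le B$.

Next, $\varphi(x')-\varphi(x)=gd+\|Ad\|^2/k^2\le gd+e^2$. Using $-\ln(1-\tau)\le\tau+\tau^2$ for $|\tau|\le\frac12$, we obtain
$$\Psi(x')-\Psi(x)\le gd+e^2+\gamma\tau+\gamma\tau^2\le-\frac{\gamma e}4+\frac{26e^2}\gamma\le-\frac{\gamma e}8\le-\frac\gamma{8k}.$$
The first solution $x_0$ of a cell has minimum cost in that cell. Thus $\Psi(x)\ge\Psi(x_0)-4$ throughout the inner loop, which bounds the number of steps.

Each examined cell is split at most once. By Lemma 4.1, the examined cells form a tree of depth $O(\theta^{-2})$ and degree $n^{O(1/\theta)}$. □

**Lemma 4.3.** *If some $x^*\in X$ satisfies $cx^*\le B$ and $\varphi(x^*)\le\gamma$, then Algorithm 1 does not fail.*

*Proof.* Suppose that it fails, and let $Y$ be a deepest examined cell that contains $x^*$. The minimum cost in $Y$ is at most $B$, so the inner loop is entered. At each iteration, $\varphi(x)>3\gamma$. By convexity of $\varphi$,
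$$w(x^*-x)\le\varphi(x^*)-\varphi(x)+\gamma\,\frac{B-cx}{B+1-cx}<-\gamma.$$
Hence $G>\gamma$, and the loop can only end with a split. Since $wx^*\le wx$, a cell of this split contains $x^*$. This contradicts the choice of $Y$. □

**Theorem 4.1.** *Let $X$ be a basic family of rank $k$, let $c\in\mathbb Z^n$, and let $A$ be a rational matrix with any number of rows and with columns of norm at most 1. For $\delta\in(0,1)$, one can compute a list $L\subseteq X$ such that, for every $x^*\in X$, some $x\in L$ satisfies*
$$cx\le cx^*\qquad\text{and}\qquad\|A(x-x^*)\|\le\delta k.$$
*The algorithm is deterministic. Its running time is $n^{O(\delta^{-12})}$ times a polynomial in the input size.*

*Proof.* Let $T=\lceil9/\delta^2\rceil$ and $\gamma=1/T$. If $k<18/\theta$, we enumerate $X$. Otherwise, we consider each of the at most $n^T$ vectors
$$z=\frac kT(a_{j_1}+\dots+a_{j_T}).$$
We discard $z$ if Algorithm 1 fails for $B=\|c\|_1$. The algorithm always fails for $B=-\|c\|_1-1$. For each remaining $z$, bisection therefore finds an integer $B$ such that the algorithm succeeds for $B$ and fails for $B-1$. This does not require monotonicity in $B$. We add to $L$ the solution obtained for $B$. Lemma 4.2 gives the running time.

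Let $x^*\in X$, and draw $j_1,\dots,j_T$ independently and uniformly from $x^*$. Then $\mathbb Ez=Ax^*$ and $\mathbb E\|z-Ax^*\|^2\le k^2/T$. So one of the enumerated vectors $z$ satisfies $\varphi(x^*)\le\gamma$. By Lemma 4.3, this $z$ is not discarded, and the failure for $B-1$ implies $cx^*\ge B$. The solution $x$ listed for $z$ thus satisfies $cx\le cx^*$, and
$$\|A(x-x^*)\|\le\big(\sqrt{3\gamma}+\sqrt\gamma\big)k\le\delta k.\qquad\square$$

We can now prove our main result.

**Theorem 4.2.** *Let $1<p\le\infty$, and assume that $m$ is fixed if $p=\infty$. The problem $p$-CC-Pb has a deterministic 1-scheme when $X$ is*

1. *the set of bases, or of nonempty independent sets, of a matroid;*
2. *the set of perfect matchings of a bipartite graph;*
3. *the set of paths between two given vertices of an acyclic digraph;*
4. *the set of paths between two given vertices of any digraph, if the costs and the samples are nonnegative.*

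*More precisely, for each fixed $\eta$, one can compute in polynomial time a list $L\subseteq X$ that does not depend on $b$, $\rho$ or $\varepsilon$ and has the following property. For every $x^*\in X$, some $x\in L$ satisfies*
$$cx\le cx^*,\qquad|x|\le|x^*|,\qquad D(x,x^*)\le\eta\,|x^*|^{1/q}.\tag{5}$$

*Proof.* For each $k\le n$, compute the matrix $A$ of Lemma 3.2 with $\delta=\eta/16$. We apply Theorem 4.1, with precision $\eta/(2K)$, to the solutions of cardinality $k$, and we let $L$ be the union of the resulting lists. Values of $k$ that give an empty family are skipped.

In cases 1 and 2, these solutions form a basic family, since the independent sets of size $k$ are the bases of a truncation of the matroid. For $k=|x^*|$, Theorem 4.1 and Lemma 3.2 give (5).

In cases 3 and 4, we use the layered digraph whose source–sink paths represent the walks of $k$ arcs between the two given vertices. Each copy of an arc receives the cost and the column of the original arc. For $k=|x^*|$, Theorem 4.1 gives a walk whose vector of arc multiplicities $\bar x$ satisfies
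$$c\bar x\le cx^*,\qquad\|A(\bar x-x^*)\|\le\frac{\eta k}{2K}.$$
In case 3, the walk is a path, and we take $x=\bar x$. In case 4, we remove its cycles and obtain a path $x\le\bar x$, whose cost and cardinality are no larger. In both cases, Lemma 3.2 gives (5).

The scheme returns the cheapest $\varepsilon$-safe member of $L$. Let $x^*$ attain $\mathrm{OPT}(\varepsilon+\eta)$, and let $x\in L$ satisfy (5). By Lemma 3.1,
$$S(x)\ge S(x^*)-\eta|x^*|^{1/q}\ge\varepsilon|x^*|^{1/q}\ge\varepsilon|x|^{1/q}.$$
So $x$ is $\varepsilon$-safe and $cx\le\mathrm{OPT}(\varepsilon+\eta)$. □

The same list also handles a risk-averse objective. When the radius is at least a fixed fraction of the magnitude of the data, this improves the ratio $\min\{N,1/\rho\}$ of [12], and the radius does not have to be changed.

**Corollary 4.1.** *Fix $1<p\le\infty$ and $\varepsilon_0>0$. Consider the minimization of the worst-case CVaR of $\xi x$ at level $\rho\ge1/N$, with $m=1$, support $\mathbb R^n_+$, samples of norm at most 1 and $\varepsilon\ge\varepsilon_0$. This problem has a polynomial-time approximation scheme for each family of Theorem 4.2.*

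*Proof.* By Theorem 3 of [12], the objective is the empirical CVaR plus $\frac\varepsilon\rho\|x\|_q$, that is,
$$\max\Big\{\frac1{\rho N}\sum_it_i\,\xi^ix:\ t\in[0,1]^N,\ \sum_it_i=\rho N\Big\}+\frac\varepsilon\rho|x|^{1/q}.$$
Compute $L$ with $c=0$, and let $x^*$ be optimal. Its value is at least $\frac\varepsilon\rho|x^*|^{1/q}$. By (5), the value of some $x\in L$ exceeds it by at most $\frac\eta\rho|x^*|^{1/q}$. The best member of $L$ thus has ratio at most $1+\eta/\varepsilon_0$. □

## 5 Hardness results

We first show that Theorem 4.2 needs both the condition $p>1$ and the change of radius.

**Theorem 5.1.** *Assume P ≠ NP. Let Pb be the shortest path problem in acyclic digraphs, the spanning tree problem or the assignment problem. The following statements hold for every $\alpha$, even with $m=1$, $\rho=\frac12$, $c=0$ and nonnegative samples.*

1. *For $p=1$, no polynomial algorithm achieves the guarantee of Definition 2 with $\eta=1/160$.*
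2. *For every $p$, no $\alpha$-scheme runs in time polynomial in the input size and $1/\eta$.*

*Proof.* We reduce from Max-Cut on a graph $(V,E)$. For each vertex $v$, a solution chooses exactly one of two elements $(v,0)$ and $(v,1)$, so it defines a cut. For paths and spanning trees, we use a chain of pairs of parallel edges. For assignments, we use disjoint 4-cycles and label one edge in each of the two perfect matchings of a cycle. In every case, all solutions have the same cardinality $k$.

For each edge $uv\in E$ and each $a\in\{0,1\}$, create a sample equal to $\frac12$ on $(u,a)$ and $(v,a)$ and to zero elsewhere. Then $N=2|E|$. Let $b=1$. The two samples of a cut edge have slacks $s_i=\frac12,\frac12$, and those of an uncut edge have slacks $0,1$. The $|E|$ smallest slacks thus sum to $\mathrm{cut}(x)/2$. By Lemma 3.1,
$$x\text{ is }\varepsilon\text{-safe}\iff\mathrm{cut}(x)\ge4\varepsilon|E|k^{1/q}.$$
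Let $M$ be the size of a maximum cut, so that $M\ge|E|/2$.

If $p=1$, then $k^{1/q}=1$. Run the algorithm with $\varepsilon=j/(4|E|)-\eta$ for each integer $j\in[|E|/2,|E|]$. For $j=M$, it returns a cut of size at least $M-|E|/40\ge\frac{19}{20}M$. But it is NP-hard to approximate Max-Cut within any ratio larger than $\frac{16}{17}$ [11].

For the second claim, let $\omega=1/(4|E|k^{1/q})$ and $\eta=1/(8|E|k)\le\omega/2$. For each $j\in\{1,\dots,|E|\}$, run the scheme with a rational $\varepsilon\in\big((j-1)\omega,\ j\omega-\eta\big]$. For $j=M$, it returns a maximum cut. □

The algorithm of [15] accesses $X$ only by minimizing linear functions. The next theorem shows that such access is insufficient for chance constraints. Oracle lower bounds of a similar kind for robust objectives were proved in [5].

**Theorem 5.2.** *For each $1<p\le\infty$, there is an $\eta>0$ with the following property. A deterministic algorithm that achieves the guarantee of Definition 2 for arbitrary sets $X$, and accesses $X$ only through an exact linear minimization oracle, makes $2^{\Omega(n)}$ calls in the worst case.*

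*Proof.* Let $k$ be a multiple of 8 and $n=2k$. Solutions choose one element from each of $k$ pairs, so we view them as words in $\{0,1\}^k$. Let $X_0$ be the set of words whose number of ones differs from $k/2$ by at least $k/8$. Let $X=X_0\cup\{x^*\}$, where $x^*$ is an unknown word with exactly $k/2$ ones.

Apply the second half of the proof of Theorem 3.1 with $r=9$ and $c=0$, where the only nontrivial quota asks for $k/2$ ones. The resulting chance constraint does not depend on $x^*$. Since $k/9<k/8$, the only correct output is $x^*$.

For a query $w$, the oracle returns a fixed minimizer over $X_0$, unless $x^*$ is strictly better. Let $y$ minimize $w$ over all words. Suppose that $x^*$ and $y$ differ in at least $k/4$ positions. Then $x^*$ has the same letter in at least $k/8$ of these positions. Changing $k/8$ of them gives a word of $X_0$ of no larger weight, so the oracle does not return $x^*$.

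A query can therefore reveal only the words at distance less than $k/4$ from $y$, and there are at most $2^{0.82k}$ of them. There are at least $2^k/(k+1)$ choices for $x^*$. The algorithm behaves identically on all the choices that it does not reveal, and it is correct on at most one of those. Hence it needs $2^{\Omega(k)}$ queries. □

## 6 Conclusion and perspectives

We have studied the extension to uncertain constraints proposed in [15]. Exact polynomial solvability is lost unless P = NP, and a black box for the original problem is no longer enough. With normalized data and an arbitrarily small fixed change of the radius, much of the original picture is recovered. For $1<p<\infty$, the chance constrained problem is exactly as approximable as the deterministic problem with a few quotas. For the path, matroid and assignment problems of Theorem 4.2, nothing is lost on the cost, and this remains true for $p=\infty$ with a fixed number of rows.

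Several questions remain open. We do not know whether Lemma 4.1 extends to perfect matchings in general graphs or to common bases of two matroids. Algorithm 1 would apply unchanged to these families if it does. It would also be useful to find a characterization for $p=\infty$, and to determine how small the exponent in Theorem 4.1 can be made.
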